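# Minimax Interval Estimation for Exposures of the Global Minimum Variance Portfolio under Sparse Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on a linear combination of the weights of the global minimum variance portfolio, such as one weight, a sector weight or a factor exposure. The data are $n$ Gaussian return vectors of dimension $p$, polynomial in $n$. The covariance has at most $s$ nonzero off-diagonal elements per row, where $\log p\le s\le n^{1/2-\delta}$, and its spectral norm and the matrix $\ell_1$-norm of its inverse are bounded. For every loading vector, we determine the minimax estimation error and the minimax length of honest confidence intervals, up to constant factors. The rate is the largest of a sequence of explicit terms, one for each order of bias correction. It can have arbitrarily many phase transitions as the size of a sector varies. We also show that credible intervals of the thresholding post-processed posterior with a large threshold constant can have coverage tending to zero. A corrected post-processed posterior has asymptotically exact coverage under explicit conditions, and its intervals have the minimax order of length for explicit ranges of sector sizes.

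## 1 Introduction

Let $X_1,\ldots,X_n$ be independent return vectors of $p$ assets with distribution $N_p(0,\Sigma_0)$. The global minimum variance portfolio (GMVP) and its *exposure* to a loading vector $a\in\mathbb R^p$ are
$$
w(\Sigma_0)=\frac{\Sigma_0^{-1}\mathbf 1}{\mathbf 1^T\Sigma_0^{-1}\mathbf 1},\qquad \theta_a=a^Tw(\Sigma_0).
$$
We ask how short a valid interval for $\theta_a$ can be when $\Sigma_0$ is sparse and $p$ may exceed $n$.

When $p<n$, inference can be based on the sample GMVP (Okhrin and Schmid, 2006; Bodnar et al., 2019). For sparse covariances, thresholding is consistent and minimax in the spectral norm (Bickel and Levina, 2008; Cai and Zhou, 2012). Lee and Lee (2021) thresholded inverse-Wishart posterior draws and obtained minimax rates for the whole vector $w(\Sigma_0)$. They regarded interval estimation as the chief benefit of this *post-processed posterior* (PPP), and supported it by simulations. Their theory does not address coverage or the shortest possible length.

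Sharp results on functionals are available in neighbouring models. Fan, Rigollet and Wang (2015) treated norms of sparse correlation matrices, Ren et al. (2015) treated entries of sparse precision matrices, and Fan, Weng and Zhou (2019) treated $\mu^T\Sigma^{-1}\mu$ when $\Sigma^{-1}\mu$ is sparse. Linear functionals of sparse mean or regression vectors were studied by Collier, Comminges and Tsybakov (2017), Cai and Guo (2017) and Xie and Huang (2025, 2026). Without sparsity and with $p$ proportional to $n$, Hong, Li and Pan (2026) estimated $a^T\Sigma^{-1}a$ consistently, and Lu (2026) found the minimax rate for a regression contrast. These results do not cover our problem. Here the sparsity is in $\Sigma_0$, neither $\Sigma_0^{-1}$ nor the portfolio is sparse, and $p/n$ may diverge polynomially.

Our answer is easiest to state for a sector. Under the conditions in the abstract, the minimax rate for the total weight of $m\le p/2$ given assets is
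$$
\frac mp\,\sup_{k\ge1}\Big\{\frac{s^2}{n}\log\Big(1+\frac{p}{s^2m^{1/k}}\Big)\Big\}^{k/2}.\tag{1}
$$
The $k$th term comes from paths of $k$ weak correlations that connect the sector to other assets and whose combined sign cannot be detected. For a single weight only $k=1$ matters. For larger sectors the leading term can have arbitrarily high order.

Under the same conditions, the paper makes three contributions.

- We find the minimax rate for $\theta_a$ for every $a$, including the logarithmic factors, for point and interval estimation (Theorems 1 and 2).
- We give a lower bound method that compares two mixtures over sparse covariances directly, without comparing either to a fixed distribution (Lemma 2). It produces the terms of all orders.
- We show that the thresholding PPP with a large threshold constant can fail to cover. We give a corrected PPP that is calibrated under explicit conditions (Proposition 1 and Theorem 3).

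Several ingredients are borrowed. Unbiased estimation of the terms of an expansion follows Robins et al. (2008) and Kong and Valiant (2018); see also Koltchinskii (2021) for higher-order bias reduction. Thresholding below the universal level follows Collier, Comminges and Tsybakov (2017), and treating coordinates according to their loadings is related to Xie and Huang (2025). Posterior draws were corrected by influence functions in Yiu et al. (2025).

Section 2 presents the estimator and the minimax analysis. Section 3 treats post-processed posteriors, and Section 4 discusses the limits of the results. Proofs are in the supplementary material.

## 2 Minimax Estimation of Portfolio Exposures

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the vector and matrix $\ell_1$-norms, and $\|\cdot\|_F$ for the Frobenius norm. Let $[p]=\{1,\ldots,p\}$. For $a\in\mathbb R^p$, let $|a|_{(1)}\ge\cdots\ge|a|_{(p)}$ be its ordered absolute values, let $a_I$ be $a$ set to zero outside $I$, and let $a^\circ=a-p^{-1}(\mathbf 1^Ta)\mathbf 1$. Since the weights sum to one, $\theta_a-\theta_{a^\circ}$ is a known number.

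Fix $M>1$. Let $\mathcal G(s,M)$ be the set of positive definite $p\times p$ matrices $\Sigma$ with at most $s$ nonzero off-diagonal elements in each row and with
$$
\|\Sigma\|\le M,\qquad\|\Sigma^{-1}\|_1\le M .
$$
These bounds give $|w_i(\Sigma)|\le M^2/p$. Throughout, for fixed $\beta\ge1$ and $\delta\in(0,1/2)$, we assume
$$
n^{1/\beta}\le p\le n^\beta,\qquad \log p\le s\le n^{1/2-\delta}.\tag{A}
$$
The constants $c,C$ and those in $\lesssim,\asymp$ may depend on $M,\beta,\delta$, the confidence level and fixed tuning constants. They never depend on $a$ or $\Sigma_0$. All bounds are for sufficiently large $n$.

Put
$$
\rho=s\sqrt{\frac{\log (ep)}n},\qquad m_k=\Big(\frac p{s^2}\Big)^k,\qquad\lambda_{k,i}=\log\frac{ep}{s^2i^{1/k}} .
$$
Note that $\lambda_{k,i}\ge1$ for $i\le m_k$. With sums over $i\in[p]$, define
$$
L_k(a)=\sum_{i\le m_k}|a|_{(i)}\lambda_{k,i}^{k/2},\qquad
R_k(a)=\Big(\frac{s^2}n\Big)^{k/2}L_k(a)+\Big(\frac pn\Big)^{k/2}\Big(\sum_{i>m_k}|a|_{(i)}^2\Big)^{1/2},
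$$
and $R(a)=\sup_{k\ge1}R_k(a)$. The minimax rate will be $R(a^\circ)/p$.

Fix an integer $K>(1+\beta)/(2\delta)$, so that $\rho^K=o\{(np)^{-1/2}\}$. Let
$$
J_k(a)=\max\Big\{\sum_i|a_i|z_i:\ z\in[0,1]^p,\ \|z\|^2\le m_k\Big\}.
$$
Then $L_k+J_k$ is a norm that is invariant under permutations and sign changes of the coordinates.

**Lemma 1.** *Assume (A).*

1. *$R_k(a)\asymp(s^2/n)^{k/2}\{L_k(a)+J_k(a)\}$.*
2. *$R_1(a)\gtrsim\|a\|/\sqrt n$. If $s^2\le p$, then $R_1(a)\gtrsim s\{\log(ep/s^2)/n\}^{1/2}\|a\|$.*
3. *$R(a)=\max_{k\le K}R_k(a)$, and $p^{-1}\|a\|_1R(\mathbf 1)\lesssim R(a)$.*

### 2.2 Algorithm of the estimator

We first estimate $F(a)=a^T\Sigma_0^{-1}\mathbf 1$ for an arbitrary $a$. Split the data into $K+1$ folds of size $n_0=\lfloor n/(K+1)\rfloor$, with uncentred sample covariances $S_0,\ldots,S_K$.

**(a) Pilot step.** Let $H_\gamma$ be elementwise hard thresholding at $\gamma\sqrt{\log p/n}$. Set $\hat\Sigma=H_\gamma(S_0)$ if this matrix is positive definite, and $\hat\Sigma=I_p$ otherwise. Put $\hat\Omega=\hat\Sigma^{-1}$ and $\hat\Delta_l=\hat\Sigma-S_l$.

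**(b) Correction step.** Write
$$
[b;B_1,\ldots,B_k]=b^T\hat\Omega B_1\hat\Omega\cdots B_k\hat\Omega\mathbf 1 .
$$
Let $\mathrm{clip}_\tau$ project each element onto $[-\tau,\tau]$, and define
$$
U_k(b)=[b;\hat\Delta_1,\ldots,\hat\Delta_k],\qquad V_{k,\tau}(b)=[b;\mathrm{clip}_\tau\hat\Delta_1,\ldots,\mathrm{clip}_\tau\hat\Delta_k].
$$

**(c) Aggregation step.** Label the assets so that $|a_1|\ge\cdots\ge|a_p|$. Let $k(i)$ be the smallest $k\le K$ with $i\le m_k$, and let $k(i)=K+1$ if there is none. For $j\ge0$, set
$$
O_k=\{i:k(i)>k\},\qquad I_{k,j}=\{i:k(i)=k,\ 2^j\le\lambda_{k,i}<2^{j+1}\},\qquad\tau_j=\gamma\sqrt{2^j/n}.
$$
The estimator of $F(a)$ is
$$
\hat F(a)=a^T\hat\Omega\mathbf 1+\sum_{k=1}^K\Big\{U_k(a_{O_k})+\sum_{j\ge0}(U_k-V_{k,\tau_j})(a_{I_{k,j}})\Big\}.
$$

Thus assets with smaller loadings receive more orders of correction. Let $\hat D$ be the projection of $\hat F(\mathbf 1)$ onto $[p/M,pM]$. For $a=a^\circ$, let $\hat\theta_a$ be the projection of $\hat F(a)/\hat D$ onto $[-M^2\|a\|_1/p,\ M^2\|a\|_1/p]$. For general $a$, let $\hat\theta_a=\hat\theta_{a^\circ}+\mathbf 1^Ta/p$.

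### 2.3 Minimax analysis

We begin with the upper bound.

**Theorem 1.** *Assume (A), and let $\gamma$ be a sufficiently large constant. For every $a\in\mathbb R^p$,*
$$
\sup_{\Sigma_0\in\mathcal G(s,M)}\{E_{\Sigma_0}(\hat\theta_a-\theta_a)^2\}^{1/2}\le C\,\frac{R(a^\circ)}p .
$$

We call an interval *honest* at level $1-\alpha$ if it covers $\theta_a$ with probability at least $1-\alpha$ for every $\Sigma_0\in\mathcal G(s,M)$. By Chebyshev's inequality, $\hat\theta_a\pm CR(a^\circ)/(p\sqrt\alpha)$ is honest.

Next, we construct priors for the lower bound. Fix $k\le K$. A *chain* has parameters $N\in\mathbb N$, $m\ge1$ and $u\in[1/p,\log(ep)]$. It consists of disjoint layers $V_0,\ldots,V_k\subset[p]$ with $|V_0|\le4kN$ and $|V_1|=\cdots=|V_k|=N$. Each vertex $i$ has a label $z_i$:

- On the *source* $V_0$, the labels are fixed numbers in $[0,1]$ with $\sum_{i\in V_0}z_i^2\le m$.
- On the *hidden* layers $V_1,\ldots,V_{k-1}$, they are independent and uniform on $[-1,1]$.
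- On the *sink* $V_k$, they equal one.

An edge is a pair $e=\{i,j\}$ from consecutive layers. Let $\varepsilon=\sqrt{u/n}$ and $\pi=c_1s/N$, where $c_1$ is a small constant, and assume $\pi\le1/2$. Given the labels, draw $A_e=A_{ij}=A_{ji}$ independently over the edges, with
$$
P(A_e=0)=1-\pi,\qquad P(A_e=\pm\varepsilon)=\pi(1\pm\mu_e)/2,\qquad\mu_e=z_iz_j .\tag{2}
$$

We allow several independent chains on disjoint vertex sets, each with its own parameters. All other elements of $A$ are zero. Let $\Pi_+$ be the law of $A$, and let $\Pi_-$ be its law after the rows and columns of all sinks are multiplied by $-1$.

Let $\deg A$ be the largest number of nonzero elements in a row. The support of $A$ is independent of the labels. Each row count is a sum of independent Bernoulli variables with mean at most $(4k+1)c_1s$. Since $s\ge\log p$, Chernoff's bound shows that, for any fixed $B$, a small enough $c_1$ gives
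$$
P(\deg A>s-2)\le p^{-B}.\tag{3}
$$
We take $B$ large in terms of $K$ and $\beta$. If $\deg A\le2s$, then $\|A\|_1\le2\rho\to0$. In particular, $I_p+A\in\mathcal G(s,M)$ when $\deg A\le s$. Let $P_\pm$ be the law of the data when $\Sigma_0=I_p+A$ and $A$ follows $\Pi_\pm$ conditioned on $\deg A\le s$.

The next two lemmas show that the data cannot separate the two priors, although the functional does.

**Lemma 2.** *For each chain put $\eta=\pi^2Nue^{16u}$ and $\zeta=m\eta^k$. If $\zeta\le1$ for every chain, then*
$$
\mathrm{TV}(P_+,P_-)\le C\sum_{\mathrm{chains}}\big(\zeta^{1/(2k)}+p^{-1}\big).
$$

**Lemma 3.** *Let $\Phi(A)=a^T(I_p+A)^{-1}\mathbf 1$ if $\deg A\le2s$, and $\Phi(A)=0$ otherwise. Suppose that, in each chain, $a_i+a_j\ge b_i\ge0$ for all $i\in V_0$ and $j\in V_k$. With $\bar u$ the largest $u$ among the chains,*
$$
|E_{\Pi_+}\Phi-E_{\Pi_-}\Phi|\ge c\sum_{\mathrm{chains}}\Big(\frac{s^2u}n\Big)^{k/2}\sum_{i\in V_0}b_iz_i,\qquad
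\mathrm{Var}_{\Pi_\pm}\Phi\le C\frac{s^2\bar u}n\|a\|^2 .
$$
*If $k=1$, the variance bound holds with $s$ in place of $s^2$.*

Choosing the chains according to the profile of $a$ gives the lower bound.

**Theorem 2.** *Assume (A) and fix $\alpha\in(0,1/2)$. For every $a\in\mathbb R^p$,*
$$
\inf_{\mathrm{CI}}\sup_{\Sigma_0\in\mathcal G(s,M)}E_{\Sigma_0}|\mathrm{CI}|\ge c\,\frac{R(a^\circ)}p,\qquad
\inf_{\tilde\theta}\sup_{\Sigma_0\in\mathcal G(s,M)}\{E_{\Sigma_0}(\tilde\theta-\theta_a)^2\}^{1/2}\ge c\,\frac{R(a^\circ)}p,
$$
*where the infima are over honest intervals of level $1-\alpha$ and over all estimators. Hence, by Theorem 1, both minimax quantities are of order $R(a^\circ)/p$.*

**Corollary 1.** *Assume (A). If $a$ is the indicator of a set of $m\le p/2$ assets, both minimax quantities are of order (1).*

*Proof.* We have $a_i/2\le|a_i^\circ|\le a_i+m/p$, so Lemma 1 gives $R(a^\circ)\asymp R(a)$. Let $k\le K$. If $m\le m_k$, then $L_k(a)=\sum_{i\le m}\lambda_{k,i}^{k/2}\asymp m\lambda_{k,m}^{k/2}$. If $m>m_k$, then $R_k(a)\asymp\sqrt m\,(p/n)^{k/2}$. In both cases $R_k(a)/p$ has the order of the $k$th term of (1). Terms with $k>K$ are negligible in both suprema. ∎

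For $p\ge n$, and with logarithmic factors omitted, (1) reads as follows, where $k=1,2,\ldots$

| Sector size | $p\times$ minimax rate |
|---|---|
| $m\le m_1$ | $m\,s/\sqrt n$ |
| $m_k\le m\le m_kn/s^2$ | $\sqrt m\,(p/n)^{k/2}$ |
| $m_kn/s^2\le m\le m_{k+1}$ | $m\,(s/\sqrt n)^{k+1}$ |

For example, $p\asymp n^{1.1}$ and $s\asymp n^{0.45}$ give ten regimes. With $p\asymp n^{1+t}$ and $s^2\asymp n^{1-t}$, the number of regimes is as large as we please for a small fixed $t>0$.

## 3 Application to Bayesian Inference on Portfolio Exposures

### 3.1 Coverage of the thresholding post-processed posterior

Let $IW_p(B_0,\nu)$ have density proportional to $|\Sigma|^{-\nu/2}\exp\{-\mathrm{tr}(\Sigma^{-1}B_0)/2\}$. We use the initial prior $IW_p(I_p,2p+2)$. The thresholding PPP of Lee and Lee (2021) applies $H_\gamma$ to each posterior draw. If the smallest eigenvalue of the result is below $\epsilon_n$, a multiple of $I_p$ is added to raise it to $\epsilon_n$.

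Their risk bounds require a large constant $\gamma$. In that range, coverage fails for the reason familiar from inference after model selection (Leeb and Pötscher, 2005).

**Proposition 1.** *Assume (A), let $\gamma$ be a sufficiently large constant, and let $\epsilon_n\le1/2$. Let $\Sigma_0$ equal $I_p$ except that $\sigma_{0,12}=\sigma_{0,21}=\sqrt{\log p/n}$. At any fixed level, the equal-tailed credible interval of the thresholding PPP for $w_1(\Sigma_0)$ has coverage tending to zero.*

### 3.2 Algorithm and coverage of the corrected post-processed posterior

Fix an order $k\ge1$, and split the data into $k+1$ folds of size $n_0=\lfloor n/(k+1)\rfloor$.

**(a) Preliminary step.** Compute $\hat\Omega$ from $S_0$ as in Section 2.2. Set
$$
y_0=\hat\Omega\mathbf 1,\qquad y_h=y_{h-1}+\hat\Omega(\mathbf 1-S_hy_{h-1}),\quad h=1,\ldots,k-1 .
$$

**(b) Sampling step.** Draw $\Sigma$ from $IW_p(I_p+n_0S_k,\ 2p+2+n_0)$, the posterior based on the last fold.

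**(c) Post-processing step.** Transform the draw into the portfolio
$$
w^{(k)}(\Sigma)=\frac{y(\Sigma)}{\mathbf 1^Ty(\Sigma)},\qquad y(\Sigma)=y_{k-1}+\hat\Omega(\mathbf 1-\Sigma y_{k-1}).
$$

Given $k$, the procedure uses neither $s$ nor $a$. Let $\kappa=\max(1,p/n)$.

**Theorem 3.** *Assume (A), and let $\gamma$ be a sufficiently large constant. Consider any sequence of $\Sigma_0\in\mathcal G(s,M)$ and of vectors $a$ with $a^\circ\ne0$ such that*
$$
\kappa^{k-1}=o(n),\qquad\|a^\circ\|_1\,\rho^{k+1}=o\big(\|a^\circ\|\sqrt{p\kappa^{k-1}/n}\big).\tag{4}
$$
*The equal-tailed $1-\alpha$ credible interval of $a^Tw^{(k)}(\Sigma)$ covers $\theta_a$ with probability tending to $1-\alpha$. Its length is of exact order $\|a^\circ\|\{\kappa^{k-1}/(np)\}^{1/2}$ in probability.*

Two cases show the scope of (4).

- If $p=O(n)$ and $(k+1)\delta>1/2$, then (4) holds for every $a$ with $a^\circ\neq0$. One posterior is then calibrated for each exposure. Its intervals have the minimax order of length for all sectors with $p/s^2\le m\le p/2$.
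- If $p\ge n$, then (4) holds for sectors with $m_k\le m\le p/2$ and $m=o\{m_kn/(s^2\log^{k+1}p)\}$. The length is again of the minimax order. Up to a logarithmic factor at the upper endpoint, these are all the regimes in the middle row of the table.

## 4 Discussion

We have determined the accuracy with which any exposure of the GMVP can be inferred over $\mathcal G(s,M)$ under (A). The rate for the whole portfolio does not reveal this accuracy, because an exposure can be governed by paths of correlations of any fixed length.

The results assume centred Gaussian returns and exact sparsity, whereas Lee and Lee (2021) allow weak $\ell_q$ balls. The bound on $\|\Sigma_0^{-1}\|_1$ is also an additional assumption. The restriction $s\ge\log p$ is used only in the lower bound. The minimax estimator requires $s$, and we do not claim that the corrected PPP is optimal outside the stated ranges. Adaptation to unknown $s$, factor models and finite-sample performance remain to be studied.

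---

# Supplementary Material

## S1 Proof of Lemma 1

*Part 1.* Let $t$ be the vector $(|a|_{(i)})_{i>m_k}$. Then $R_k=(s^2/n)^{k/2}(L_k+\sqrt{m_k}\|t\|)$. The Cauchy–Schwarz inequality gives $J_k\le L_k+\sqrt{m_k}\|t\|$.

Conversely, suppose $\sqrt{m_k}\|t\|>2L_k$, and put $z=\sqrt{m_k}\,t/\|t\|$. The elements of $z$ are at most one. This is clear if $m_k<1$, and otherwise it follows from $L_k\ge m_k\|t\|_\infty/2$. Hence $J_k\ge\sqrt{m_k}\|t\|$.

*Part 2.* If $s^2>p$, then $R_1(a)=\sqrt{p/n}\,\|a\|$. Otherwise let $\lambda=\log(em_1)\le m_1$, and split the ordered coordinates into three groups.

- Those with $i\le\sqrt{m_1}$ have $\lambda_{1,i}\ge\lambda/2$, so their Euclidean norm is at most $\sqrt{2/\lambda}\,L_1$.
- Those with $\sqrt{m_1}<i\le m_1$ satisfy $|a|_{(i)}\le L_1/i$, so their norm is at most $CL_1m_1^{-1/4}$.
- The others have norm $\|t\|$.

Thus $\sqrt\lambda\|a\|\lesssim L_1+\sqrt{m_1}\|t\|$.

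*Part 3.* Since $\|t\|_\infty\le\|a\|_1/m_k$, we have $R_k(a)\le2\rho^k\|a\|_1$. For $k>K$ this is less than $R_1(a)$, by Part 2 and the choice of $K$. Averaging $(|a_i|)_i$ over all permutations gives $p^{-1}\|a\|_1\mathbf 1$ and does not increase $L_k+J_k$. This proves the last claim. ∎

## S2 Proof of Theorem 1 and Related Lemmas

For any fold covariance $S$, Bernstein's inequality gives
$$
P(|S_{ij}-\sigma_{0,ij}|\ge t)\le2\exp\{-cn\min(t^2,t)\}.\tag{5}
$$
Hence, for large $\gamma$, the event
$$
\mathcal E=\Big\{\max_{i,j}|(S_0-\Sigma_0)_{ij}|<\gamma\sqrt{\log p/n}\Big\}
$$
has probability at least $1-(np)^{-1}$. On $\mathcal E$, the matrix $\Delta=\hat\Sigma-\Sigma_0$ vanishes outside the support of $\Sigma_0$, and $\|\Delta\|_1\le C\rho$ and $\|\hat\Omega\|_1\le2M$. The Neumann series gives
$$
F(b)=\sum_{h\ge0}T_h(b),\qquad T_h(b)=b^T(\hat\Omega\Delta)^h\hat\Omega\mathbf 1,\qquad|T_h(b)|\le2M(C\rho)^h\|b\|_1 .\tag{6}
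$$

In the following lemmas we condition on a pilot fold in $\mathcal E$. Call a symmetric random matrix $B$ *small* if $E\|B\|_1^2\lesssim\rho^2$. Call it *noise of level $v$* if $E(x^TBy)^2\lesssim v\|x\|^2\|y\|^2/n$ for all fixed $x,y$.

**Lemma 4.** *Let $B_1,\ldots,B_k$ be independent, with $k\le K$. Suppose that $l\ge1$ of them are noise of levels $v_1,\ldots,v_l$ and the others are small. Then*
$$
E[b;B_1,\ldots,B_k]^2\lesssim\|b\|^2(p/n)^l\rho^{2(k-l)}v_1\cdots v_l .
$$

*Proof.* Single out one noise factor $B_h$ and write the product as $x^TB_hy$, where $x$, $B_h$ and $y$ are independent. Apply the definition to $B_h$. In $E\|x\|^2E\|y\|^2$, each other noise factor of level $v$ contributes at most $Cvp/n$, and each small factor at most $C\rho^2$. The end vectors contribute $\|b\|^2p$. ∎

Let $W_l=\Sigma_0-S_l$, so that $\hat\Delta_l=\Delta+W_l$. The superscripts "on" and "off" denote restriction to the support of $\Sigma_0$ and to its complement. For symmetric $G$ we have $\mathrm{Var}\{\mathrm{tr}(GS_l)\}\le2M^2\|G\|_F^2/n_0$. Thus $W_l$, $W_l^{\rm on}$ and $W_l^{\rm off}$ are noise of level one. By (5), $W_l^{\rm on}$ is also small.

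**Lemma 5.** *For $\tau\le1$, the matrix $Z_l=W_l^{\rm off}-\mathrm{clip}_\tau W_l^{\rm off}$ is noise of level $e^{-cn\tau^2}$.*

*Proof.* Let $\xi_i\in\mathbb R^{n_0}$ be the returns of asset $i$ in the fold, so that $S_{ij}=\xi_i^T\xi_j/n_0$. Write $x^TZ_ly=\mathrm{tr}(GZ_l)$, where $G$ is symmetric, $G=G^{\rm off}$ and $\|G\|_F\le\|x\|\|y\|$. This variable has mean zero, because $S_{ij}$ is symmetrically distributed when $\sigma_{0,ij}=0$. With $\chi_{ij}=I(|S_{ij}|>\tau)$, the Gaussian Poincaré inequality gives
$$
E\{\mathrm{tr}(GZ_l)\}^2\le\frac{4M}{n_0^2}\sum_iE\Big\|\sum_jG_{ij}\chi_{ij}\xi_j\Big\|^2 .
$$

Fix $i$ and condition on $\xi_i$. The vectors $\xi_j$ with $G_{ij}\ne0$ are jointly independent of $\xi_i$. Decompose them as $\xi_j=g_j\xi_i/\|\xi_i\|+\xi_j^\perp$. The families $(g_j)$ and $(\xi_j^\perp)$ are independent, and $\chi_{ij}$ is an even function of $g_j$. The orthogonal parts contribute at most $n_0M\sum_jG_{ij}^2E\chi_{ij}$.

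For the parallel parts, the correlation matrix of $(g_j)$ has norm at most $M^2$. By Schur's inequality, so does each of its Hadamard powers. Expanding the centred functions $g_j\chi_{ij}$ in Hermite polynomials therefore gives
$$
E\Big(\sum_jG_{ij}g_j\chi_{ij}\Big)^2\le M^2\sum_jG_{ij}^2E(g_j^2\chi_{ij}).
$$
After integrating over $\xi_i$, both $E\chi_{ij}$ and $E(g_j^2\chi_{ij})$ are at most $Ce^{-cn\tau^2}$, by (5) and the Cauchy–Schwarz inequality. ∎

**Lemma 6.** *For $k\le K$ and $n^{-1/2}\le\tau\lesssim\sqrt{\log(ep)/n}$,*
$$
\|(U_k-T_k)(b)\|_{L^2}\lesssim\|b\|\sum_{l=1}^k(p/n)^{l/2},\tag{7}
$$
$$
\|(U_k-V_{k,\tau}-T_k)(b)\|_{L^2}\lesssim\|b\|_1(s\tau)^k+e^{-cn\tau^2}\|b\|(p/n)^{k/2}+\rho\|b\|\sum_{l=1}^{k-1}(p/n)^{l/2}.\tag{8}
$$

*Proof.* For (7), expand $\hat\Delta_l=\Delta+W_l$ and apply Lemma 4. For (8), use
$$
\hat\Delta_l=\Delta+W_l^{\rm on}+W_l^{\rm off},\qquad\mathrm{clip}_\tau\hat\Delta_l=Y_l+(W_l^{\rm off}-Z_l),
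$$
where $Y_l=(\mathrm{clip}_\tau\hat\Delta_l)^{\rm on}$ satisfies $\|Y_l\|_1\le2s\tau$. Expand both products. The term of $U_k$ with only $\Delta$'s is $T_k$. The other terms fall into four classes.

1. The term of $V_{k,\tau}$ with only $Y_l$'s is at most $C\|b\|_1(s\tau)^k$ in absolute value.
2. The difference of the two terms with only off-support factors is a sum of products of $k$ noise factors, at least one of which is a $Z_l$. Lemmas 4 and 5 give the second term of (8).
3. If $k=1$, the only term left is $[b;W_1^{\rm on}]$. Summing over its elements bounds its $L^2$-norm by $C\|b\|_1s/\sqrt n$.
4. If $k\ge2$, each term left can be viewed as having $l$ noise factors and $k-l$ small ones, with $1\le l\le k-1$. Count the off-support factors as noise, or one $W^{\rm on}$ factor if there are none. Lemma 4 gives the third term of (8). ∎

*Proof of Theorem 1.* We first show that $\|\hat F(a)-F(a)\|_{L^2}\lesssim R(a)$ on $\mathcal E$, for every $a$.

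Indices in $O_k$ exceed $m_1,\ldots,m_k$. Hence the right side of (7) with $b=a_{O_k}$ is at most $\sum_{l\le k}R_l(a)$.

Next, apply (8) with $b=a_{I_{k,j}}$ and $\tau=\tau_j$, and sum over $j$. The first terms sum to at most $CR_k(a)$. There are $O(\log\log p)$ nonempty groups, and their indices exceed $m_1,\ldots,m_{k-1}$, so the third terms sum to $o\{R(a)\}$.

For the second terms, each $i\in I_{k,j}$ satisfies $m_ke^{-k2^{j+1}}<i\le m_k$ and $|a_i|\le L_k(a)/i$. Therefore
$$
e^{-cn\tau_j^2}\|a_{I_{k,j}}\|(p/n)^{k/2}\le R_k(a)\exp(k2^{j+1}-c\gamma^22^j).
$$
This is summable over $j$ when $\gamma$ is large, since $c$ does not depend on $\gamma$.

It remains to bound the omitted terms of (6). The indices with $k(i)=k$ contribute at most $C\rho^{k+1}\sum_{k(i)=k}|a_i|$. For $k\le K$ this is $O\{R_k(a)\}$, because (A) gives $\rho^{k+1}\lesssim(s^2/n)^{k/2}$. For $k=K+1$ it is $O(\|a\|/\sqrt n)=O\{R_1(a)\}$. This proves the claim.

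Now let $a=a^\circ$ and $D=F(\mathbf 1)\in[p/M,pM]$. Since $|\theta_a|\le M^2\|a\|_1/p$,
$$
|\hat\theta_a-\theta_a|\le\frac Mp\Big\{|\hat F(a)-F(a)|+\frac{M^2\|a\|_1}p|\hat D-D|\Big\}.
$$
Part 3 of Lemma 1 gives the required bound on $\mathcal E$. The complement of $\mathcal E$ adds at most $C\|a\|_1/(p\sqrt{np})\lesssim R(a)/p$ to the $L^2$-norm. ∎

The same argument gives the unconditional bound
$$
\|\hat D-D\|_{L^2}\lesssim R(\mathbf 1).\tag{9}
$$

## S3 Proof of Lemmas 2 and 3

Let $\Gamma$ be a set of $\ell$ edges and let $\sigma\in\{\pm1\}^\Gamma$. Let $H_{\Gamma,\sigma}$ be the symmetric matrix with element $\varepsilon\sigma_e$ at each $e\in\Gamma$ and zeros elsewhere. Define
$$
\nabla_\Gamma f(A)=2^{-\ell}\sum_\sigma\Big(\prod_{e\in\Gamma}\sigma_e\Big)f(A+H_{\Gamma,\sigma}).
$$

**Lemma 7.** *Let $\phi$ be a test with values in $[0,1]$, and let $f(A)=E_{I_p+A}\phi$. Suppose $\|A\|\le1/2$, $2\ell\le n$ and $8\ell\varepsilon^2\le1/2$, and put $u=n\varepsilon^2$. For any numbers $c_\Gamma$ indexed by sets of $\ell$ edges,*
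$$
\Big\{\sum_\Gamma c_\Gamma\nabla_\Gamma f(A)\Big\}^2\le(8\ell ue^{16u})^\ell\sum_\Gamma c_\Gamma^2 .
$$

*Proof.* Let $\Sigma=I_p+A$ and $\tilde H=\Sigma^{-1/2}H\Sigma^{-1/2}$. Let $\mathcal L_H$ be the likelihood ratio of $\Sigma+H$ to $\Sigma$. Let $\nu_\Gamma$ be the signed measure on matrices that defines $\nabla_\Gamma$, and let $\nu=\sum c_\Gamma\nu_\Gamma$. By the Cauchy–Schwarz inequality, the left side is at most $E_\Sigma(\int\mathcal L_H\,d\nu)^2$.

On the support of $\nu$ we have $\|\tilde H\|_F^2\le x:=8\ell\varepsilon^2$. A Gaussian integral gives
$$
E_\Sigma(\mathcal L_H\mathcal L_{H'})=\det(I_p-\tilde H\tilde H')^{-n/2}=\exp\Big\{\frac n2\sum_{r\ge1}\frac{\mathrm{tr}\{(\tilde H\tilde H')^r\}}r\Big\}.
$$
Expand the exponential. The part of degree $d$ in $H$ is a nonnegative combination of products of traces. Its weights sum to $\omega_d$, the coefficient of $x^d$ in $(1-x)^{-n/2}$. Each product equals $\langle\tilde H^{\otimes d},\mathsf P\tilde H'^{\otimes d}\rangle$ for a permutation $\mathsf P$ of the $2d$ tensor indices, and $\mathsf P$ is an isometry. Since $\|\Sigma^{-1}\|\le2$,
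$$
E_\Sigma\Big(\int\mathcal L_H\,d\nu\Big)^2\le\sum_d\omega_d4^d\Big\|\int H^{\otimes d}d\nu\Big\|_F^2 .
$$

The tensor $\int H^{\otimes d}d\nu_\Gamma$ is supported on sequences of $d$ edges in which exactly the edges of $\Gamma$ occur. These tensors are therefore orthogonal for different $\Gamma$, and they vanish for $d<\ell$. Each has squared norm at most $(2\ell\varepsilon^2)^d$. The last display is thus at most $\sum_\Gamma c_\Gamma^2\sum_{d\ge\ell}\omega_dx^d$. Finally, Taylor's theorem gives
$$
\sum_{d\ge\ell}\omega_dx^d\le(nx)^\ell(1-x)^{-n}\le(nx)^\ell e^{2nx}.\qquad∎
$$

*Proof of Lemma 2.* Fix a test $\phi$. Let $f(A)=E_{I_p+A}\phi$ if $\deg A\le2s$, and $f(A)=0$ otherwise. By (3), it suffices to bound $|E_{\Pi_+}f-E_{\Pi_-}f|$. We change the signs of the sinks one chain at a time, and bound the effect of one change. Note that $\eta\le\zeta^{1/k}\le1$.

*Step 1: derivatives in the edge means.* Let $g(\mu)$ be the expectation of $f$ when the current chain is drawn from (2) with arbitrary $\mu_e\in[-1,1]$. The other chains are averaged out. The function $g$ is affine in each $\mu_e$. Its mixed derivative along a set $\Gamma$ of $\ell\le2k$ edges is
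$$
\partial_\Gamma g=\Big(\frac\pi{1-\pi}\Big)^\ell E\big\{I(A_e=0\text{ for all }e\in\Gamma)\,\nabla_\Gamma f(A)\big\}.\tag{10}
$$
All these differences are taken at the same random point $A$. On $\{\deg A\le s\}$ we may therefore apply Lemma 7 inside the expectation, with the indicators absorbed into the coefficients. With (3), this gives, for every $\mu$ and all coefficients,
$$
\Big|\sum_{|\Gamma|=\ell}c_\Gamma\partial_\Gamma g(\mu)\Big|\le C\Big\{\Big(\frac\eta N\Big)^\ell\sum_\Gamma c_\Gamma^2\Big\}^{1/2}+p^{-B}\sum_\Gamma|c_\Gamma| .\tag{11}
$$

*Step 2: interpolation at one link.* Let $l$ be the smallest positive integer with $m^2\eta^{2l}/N\le\zeta$. Since $\zeta^2/N\le\zeta$, we have $l\le k$. If $l\ge2$, minimality gives
$$
N\eta^{2(k-l+1)}=\frac{\zeta^2}{m^2\eta^{2l-2}/N}<\zeta .\tag{12}
$$
For $t\in[-1,1]$, put $\mu_{ij}=t_{ij}z_iz_j$, where $t_{ij}=t$ on edges between $V_{l-1}$ and $V_l$, and $t_{ij}=1$ on the other edges. Let $\Psi(t)=E_zg(\mu)$.

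Negating the labels in $V_l,\ldots,V_{k-1}$ preserves their law. Hence $t=-1$ gives the same law as changing the sign of the sink. It therefore suffices to bound
$$
\Psi'(t)=E_z\sum_{i\in V_{l-1},\,j\in V_l}z_iz_j\,\partial_{\{i,j\}}g .
$$

*Step 3: integration by parts.* For $z$ uniform on $[-1,1]$, Stein's identity reads $E\{z\psi(z)\}=E\{(1-z^2)\psi'(z)/2\}$. Consider a path with edge set $\Gamma$ and a hidden endpoint $v$, and a coefficient $h$ that does not depend on $z_v$. Then
$$
E_z(hz_v\,\partial_\Gamma g)=\sum_{v'}E_z\Big\{h\,\frac{1-z_v^2}2\,t_{vv'}z_{v'}\,\partial_{\Gamma\cup\{\{v,v'\}\}}g\Big\}.
$$
The sum is over neighbours $v'$ with $\{v,v'\}\notin\Gamma$, because repeated derivatives of $g$ vanish.

Starting from each edge in $\Psi'(t)$, use this identity to extend the path, taking its two ends in a fixed order. Stop when a vertex is repeated, when neither end is hidden, or when the length is $2k$. Before stopping, the vertices are distinct, so an endpoint label enters the coefficient only through the factor $z_v$. The identity thus applies at every step.

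This writes $\Psi'(t)$ as the expectation of a sum of derivatives over stopped walks. Each coefficient is at most the product of the absolute labels of the two ends. A given edge set arises from at most $C$ stopped walks.

*Step 4: counting stopped walks.* For a fixed length $\ell$, we bound $(\eta/N)^\ell\sum c_\Gamma^2$ in four cases.

1. *A vertex is repeated.* There are at most $CN^\ell$ such walks. The bound is $C\eta^\ell\le C\eta$.
2. *The vertices are distinct and both ends lie in $V_0$.* The walk visits $V_l$, so $\ell\ge2l$. Here $\sum c_\Gamma^2\le Cm^2N^{\ell-1}$, and the bound is $Cm^2\eta^{2l}/N\le C\zeta$.
3. *The vertices are distinct and exactly one end lies in $V_0$.* The other end lies in $V_k$ or $\ell=2k$, so $\ell\ge k$. Here $\sum c_\Gamma^2\le CmN^\ell$, and the bound is $Cm\eta^k=C\zeta$.
4. *The vertices are distinct and neither end lies in $V_0$.* Ends in $V_0$ are never extended, so $l\ge2$. Either $\ell=2k$, or both ends lie in $V_k$ and the walk visits $V_{l-1}$. Thus $\ell\ge2(k-l+1)$. Here $\sum c_\Gamma^2\le CN^{\ell+1}$, and the bound is $C\zeta$ by (12).

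Also $\sum|c_\Gamma|\le Cp^{2k+1}$. Applying (11) for each value of the labels gives
$$
|\Psi'(t)|\le C(\sqrt\eta+\sqrt\zeta+p^{-1})\le C(\zeta^{1/(2k)}+p^{-1}).
$$
Integrating over $t$ and summing over the chains completes the proof. ∎

*Proof of Lemma 3.* Let $\Omega=(I_p+A)^{-1}$ if $\deg A\le2s$, and $\Omega=0$ otherwise. This matrix is block diagonal over the chains.

*The means.* For a hidden vertex $i$, negating row and column $i$ of $A$ preserves $\Pi_+$. So $E_{\Pi_+}\Omega_{ij}=0$ for $j\ne i$, and
$$
E_{\Pi_+}\Phi-E_{\Pi_-}\Phi=2\sum_{\rm chains}\ \sum_{i\in V_0,\,j\in V_k}(a_i+a_j)E_{\Pi_+}\Omega_{ij}.
$$
Expand $\Omega_{ij}=\sum_r\{(-A)^r\}_{ij}$ as a sum over walks. Every walk from $V_0$ to $V_k$ has length of the same parity as $k$. Given the support of $A$, the expected product along a walk is a nonnegative multiple of a mixed moment of the labels. Such moments are nonnegative.

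We may therefore bound $(-1)^kE_{\Pi_+}\Omega_{ij}$ from below by keeping only the $N^{k-1}$ walks of length $k$. Given that such a walk is present, $\deg A\le2s$ has probability at least $1/2$, by (3). Hence
$$
(-1)^kE_{\Pi_+}\Omega_{ij}\ge\tfrac12N^{k-1}(\pi\varepsilon)^k3^{1-k}z_i .
$$
Since $N\pi=c_1s$, the first claim follows.

*The variances.* Let $\bar\varepsilon=\sqrt{\bar u/n}$. Suppose $\deg A\le s$ and put $x=\Omega a$, so that $\|x\|\le2\|a\|$. If $A'$ differs from $A$ only at the edge $e=\{i,j\}$, the resolvent identity gives
$$
|\Phi(A')-\Phi(A)|\le2|A'_e-A_e|\,(|x_i|+|x_j|).\tag{13}
$$
Always $|\Phi|\le2\|a\|_1$. By (3), the event $\deg A>s$ contributes at most $Cp^{4-B}\|a\|^2\lesssim\bar\varepsilon^2\|a\|^2$ to the bounds below.

Given the labels, the edges are independent. Write $\pi_e$ for the value of $\pi$ at $e$. The Efron–Stein inequality and (13) give
$$
\mathrm{Var}(\Phi\mid z)\lesssim\bar\varepsilon^2E\Big[I(\deg A\le s)\sum_{e=\{i,j\}}\{I(A_e\ne0)+\pi_e\}(x_i^2+x_j^2)\,\Big|\,z\Big]+\bar\varepsilon^2\|a\|^2\lesssim s\bar\varepsilon^2\|a\|^2 .
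$$
For $k=1$ there are no random labels, and the proof is complete.

For $k\ge2$, let $\psi(z)=E(\Phi\mid z)$. Use (10) with $\ell=1$ and $\Phi$ in place of $f$, together with (13) and the Cauchy–Schwarz inequality. Apart from the exceptional event, each hidden vertex $v$ satisfies
$$
\Big(\frac{\partial\psi}{\partial z_v}\Big)^2\lesssim s\bar\varepsilon^2\sum_{e=\{v,j\}}\pi_eE\{(x_v^2+x_j^2)I(\deg A\le s)\mid z\}.
$$
The sum over $v$ is $O(s^2\bar\varepsilon^2\|a\|^2)$. The Poincaré inequality on the cube bounds $\mathrm{Var}\,\psi$ by the same quantity. The argument is identical under $\Pi_-$, where the sink labels are $-1$. ∎

## S4 Proof of Theorem 2

We may assume $a=a^\circ\ne0$. We may also assume $s^2\le p$. Indeed, if $s^2>p$, then $p<n$ and $R(a)=\sqrt{p/n}\,\|a\|$. By Lemma 1, replacing $s$ with $\lfloor\sqrt p\rfloor$ then loses at most a constant factor.

Put $\alpha_0=(1-2\alpha)/5$. In Steps 1 and 2, fix any $k\le K$ and let $\mathcal N=L_k+J_k$.

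*Step 1: choice of the sources.* Let $a^+$ be the positive part of $a$. Replacing $a$ by $-a$ if necessary, assume $\mathcal N(a^+)\ge\mathcal N(a)/2$. Order the coordinates so that $a_1\ge\cdots\ge a_p$. Let
$$
q=\lfloor p/10\rfloor,\qquad T=[q],\qquad Q=\{q+1,\ldots,2q\}.
$$
Define $b_i=\max(a_i+a_{2q},0)$ for $i\in T$, and $b_i=0$ otherwise.

We claim that $\mathcal N(b)\gtrsim\mathcal N(a)$. Splitting $[p]$ into at most eleven blocks gives $\mathcal N(a^+)\le11\mathcal N(a_T^+)$. If $a_{2q}\ge0$, then $b\ge a_T^+$ and the claim holds. If $a_{2q}<0$, then $\mathbf 1^Ta=0$ implies
$$
8q|a_{2q}|\le\|a^+\|_1\le2\|a_T^+\|_1 .
$$
Averaging over permutations of $T$ gives $|a_{2q}|\mathcal N(\mathbf 1_T)\le\mathcal N(a_T^+)/4$. Since $a_T^+\le b+|a_{2q}|\mathbf 1_T$, the claim follows.

*Step 2: choice of the chains.* Let $T_+=\{i:b_i>0\}$.

- If $J_k(b)\ge L_k(b)$, use one chain, with index $j=0$. Its source is $T_+$, and its source labels attain $J_k(b)$.
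- Otherwise, use one chain for each $j\ge0$ for which $\{i\in T_+:2^j\le\lambda_{k,i}<2^{j+1}\}$ is nonempty. This set is its source, and its source labels equal one.

For a small constant $u_0\le1/32$, give chain $j$ the parameters
$$
u=u_02^j,\qquad m=m_ke^{k(1-2^j)},\qquad N=\Big\lfloor\frac{|V_0|+2^{-j}q}{3k}\Big\rfloor .
$$
In both cases $m\ge1$ and $\sum_{V_0}z_i^2\le m$; in the second case this holds because every source index is at most $m$. Since $2^j\le\log(ep/s^2)$, we have $N\ge(|V_0|+2^{-j}q)/(4k)$ and $\pi\le1/2$.

The layers other than the sources need $k\sum N\le q$ vertices, so we place them in $Q$. The hypothesis of Lemma 3 then holds. Moreover,
$$
\zeta^{1/k}=\frac p{s^2}e^{1-2^j}\,\frac{c_1^2s^2}N\,ue^{16u}\le Cu_04^je^{-2^{j-1}} .
$$
There are $O(\log\log p)$ chains. By Lemma 2, we can therefore fix $u_0$ so that $\mathrm{TV}(P_+,P_-)\le\alpha_0$.

Let $\Phi_\pm=E_{\Pi_\pm}\Phi$ and $d=|\Phi_+-\Phi_-|$. Lemmas 1 and 3 give
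$$
d\gtrsim R_k(a),\qquad\mathrm{Var}_{\Pi_\pm}\Phi\lesssim\begin{cases}R_1(a)^2/s,&k=1,\\R_1(a)^2,&k\ge2.\end{cases}
$$

*Step 3: choice of $k$.* Let $C'$ be a large constant. If $R(a)\ge C'R_1(a)$, take a $k\le K$ with $R_k(a)=R(a)$. Otherwise take $k=1$, and recall that $s\to\infty$. In either case $d\gtrsim R(a)$, and Chebyshev's inequality gives
$$
\Pi_\pm(|\Phi-\Phi_\pm|>d/8)\le\alpha_0 .
$$

*Step 4: reduction to testing.* When $\Sigma_0=I_p+A$ and $\deg A\le s$, we have $\theta_a=\Phi/D$. Since $\mathbf 1^Ta=0$, we also have $|\theta_a|\lesssim\rho\|a\|_1/p$. By (9) and Lemma 1,
$$
\|\theta_a\hat D-\Phi\|_{L^2}\lesssim\rho\,p^{-1}\|a\|_1R(\mathbf 1)=o(d),
$$
uniformly in such $A$.

Let CI be honest. Multiply it by $\hat D$ and extend it by $d/4$ on each side, and call the result $\mathrm{CI}'$. The preceding bounds and (3) give
$$
P_\pm(\Phi_\pm\in\mathrm{CI}')\ge1-\alpha-\alpha_0-o(1).
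$$
By the total variation bound, $\mathrm{CI}'$ contains both $\Phi_+$ and $\Phi_-$ with $P_+$-probability at least $1-2\alpha-3\alpha_0-o(1)\ge\alpha_0$. On that event $|\mathrm{CI}|\ge d/(2Mp)$. This proves the first bound.

If an estimator $\tilde\theta$ has maximal root mean squared error $r$, then $\tilde\theta\pm2r$ is honest at level $3/4$. The second bound follows from the first. ∎

## S5 Proof of Proposition 1 and Theorem 3

*Proof of Proposition 1.* Put $\varepsilon=\sqrt{\log p/n}$, and work under the joint law of the data and a posterior draw $\Sigma=(\sigma_{ij})$. For this prior, the elementwise concentration lemma in the supplement of Lee and Lee (2021) gives
$$
P(|\sigma_{ij}-\sigma_{0,ij}|\ge x)\le C(e^{-cn}+e^{-cnx^2}),\qquad0<x\le1 .
$$
For large $\gamma$, all elementwise errors are thus below $(\gamma-1)\varepsilon$ with probability tending to one. On this event $H_\gamma(\Sigma)$ is the diagonal of $\Sigma$, and no eigenvalue adjustment is made.

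Each $\sigma_{ii}^{-1}$ is distributed as $\chi^2_{n+2}/(1+\chi_n^2)$ with independent chi-squared variables. Hence $E|\sigma_{ii}^{-1}-1|\lesssim n^{-1/2}$, and the post-processed weight satisfies
$$
pw_1=1+O_P(n^{-1/2})=1+o_P(\varepsilon).
$$
By Markov's inequality, each fixed posterior quantile of $pw_1$ is also $1+o_P(\varepsilon)$. The true value is $pw_1(\Sigma_0)=1-\varepsilon+o(\varepsilon)$. ∎

*Proof of Theorem 3.* Assume $a=a^\circ$, and work on $\mathcal E$. Let $b=a-\theta_a\mathbf 1$. Then $b^T\Sigma_0^{-1}\mathbf 1=0$, $\|b\|\asymp\|a\|$ and $\|b\|_1\lesssim\|a\|_1$. Also,
$$
a^Tw^{(k)}(\Sigma)-\theta_a=\frac{b^Ty(\Sigma)}{\mathbf 1^Ty(\Sigma)} .\tag{14}
$$

*Step 1: size of the iterates.* We show that $\|y_h\|^2$ is of exact order $p\kappa^h$ in probability. From $y_h=y_0+\hat\Omega(\Delta+W_h)y_{h-1}$ we get $E\|y_h\|^2\lesssim p\kappa^h$.

For the lower bound, we argue along subsequences. If $p/n\to0$, then $E\|y_h-y_0\|^2=o(p)$, while $\|y_0\|^2\asymp p$.

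Suppose instead that $p/n$ is bounded away from zero. Condition on the earlier folds and on the scalars $X_t^Ty_{h-1}$ of fold $h$. Then $y_h$ is Gaussian. Its covariance has $p-1$ eigenvalues that are at least $c\,y_{h-1}^TS_hy_{h-1}/n$. Anderson's inequality gives $\|y_h\|^2\gtrsim(p/n)\|y_{h-1}\|^2$ with probability tending to one, and induction on $h$ proves the claim.

*Step 2: expansion.* The errors $e_h=y_h-\Sigma_0^{-1}\mathbf 1$ satisfy
$$
e_0=-\hat\Omega\Delta\Sigma_0^{-1}\mathbf 1,\qquad e_h=\hat\Omega\Delta e_{h-1}+\hat\Omega W_hy_{h-1}.
$$
With $x=\hat\Omega b$ and $y=y_{k-1}$, it follows that
$$
b^T\{y(\Sigma)-\Sigma_0^{-1}\mathbf 1\}=-x^T(\Sigma-\Sigma_0)y+\sum_{h=1}^{k-1}b^T(\hat\Omega\Delta)^{k-h}\hat\Omega W_hy_{h-1}-b^T(\hat\Omega\Delta)^{k+1}\Sigma_0^{-1}\mathbf 1 .\tag{15}
$$
Let
$$
v^2=\{(x^T\Sigma_0x)(y^T\Sigma_0y)+(x^T\Sigma_0y)^2\}/n_0 .
$$
By Step 1, $v$ is of exact order $\|a\|(p\kappa^{k-1}/n)^{1/2}$ in probability. Each $W_h$ is noise of level one and is independent of $y_{h-1}$, so the sum in (15) is $O_P(\rho v)$. The last term is $O(\|a\|_1\rho^{k+1})$, which is $o_P(v)$ by (4).

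*Step 3: normal limits.* Condition on the first $k$ folds. Choose a $p\times r$ matrix $Q$, with $r\le2$, whose columns span $x$ and $y$ and satisfy $Q^T\Sigma_0Q=I_r$. Then $\|Q^TQ\|\le M$, and $n_0Q^TS_kQ$ is a standard $r$-dimensional Wishart matrix. The posterior law of $Q^T\Sigma Q$ is
$$
IW_r(Q^TQ+n_0Q^TS_kQ,\ n_0+2r+2).
$$
Apply the central limit theorem and the delta method in dimension $r$. The matrix $\sqrt{n_0}\,Q^T(S_k-\Sigma_0)Q$ converges in law to a symmetric Gaussian matrix with independent elements, of variance two on the diagonal and one above it. The posterior law of $\sqrt{n_0}\,Q^T(\Sigma-S_k)Q$ converges to the same limit in probability.

This convergence is uniform over linear functionals of bounded norm. Hence
$$
\xi_n=x^T(S_k-\Sigma_0)y/v
$$
converges in law to $N(0,1)$, and the posterior law of
$$
\xi_n'=x^T(\Sigma-S_k)y/v
$$
converges to $N(0,1)$ in probability.

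*Step 4: conclusion.* Identity (15) and Step 3 also hold with $\mathbf 1$ in place of $b$. With (4), they give, under the joint law of the data and the draw,
$$
\mathbf 1^Ty(\Sigma)-D=O_P\{p(\kappa^{k-1}/n)^{1/2}+p\rho^{k+1}\}=o_P(p).
$$
Thus (14) becomes
$$
(D/v)\{a^Tw^{(k)}(\Sigma)-\theta_a\}=-\xi_n-\xi_n'+o_P(1).
$$
The endpoints of the credible interval are therefore $\theta_a+(v/D)\{-\xi_n\pm z_{1-\alpha/2}+o_P(1)\}$, where $z_{1-\alpha/2}$ is the standard normal quantile. Both claims follow, since $D\asymp p$. ∎

## References

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Annals of Statistics* 36.

Bodnar, T., Dmytriv, S., Parolya, N. and Schmid, W. (2019). Tests for the weights of the global minimum variance portfolio in a high-dimensional setting. *IEEE Transactions on Signal Processing* 67. arXiv:1710.09587.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics* 45.

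Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Annals of Statistics* 40.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics* 45.

Fan, J., Rigollet, P. and Wang, W. (2015). Estimation of functionals of sparse covariance matrices. *Annals of Statistics* 43.

Fan, J., Weng, H. and Zhou, Y. (2019). Optimal estimation of functionals of high-dimensional mean and covariance matrix. arXiv:1908.07460.

Hong, S., Li, W. and Pan, G. (2026). High-dimensional precision matrix quadratic forms: estimation framework for $p>n$. arXiv:2601.03815.

Koltchinskii, V. (2021). Asymptotically efficient estimation of smooth functionals of covariance operators. *Journal of the European Mathematical Society* 23. arXiv:1710.09072.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31.

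Lee, K. and Lee, J. (2021). Post-processed posteriors for sparse covariances and its application to global minimum variance portfolio. arXiv:2108.09462.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory* 21.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Okhrin, Y. and Schmid, W. (2006). Distributional properties of portfolio weights. *Journal of Econometrics* 134.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Annals of Statistics* 43.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Xie, J. and Huang, D. (2025). Minimax and adaptive estimation of general linear functionals under sparsity. arXiv:2509.25595.

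Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

Yiu, A., Fong, E., Holmes, C. and Rousseau, J. (2025). Semiparametric posterior corrections. *Journal of the Royal Statistical Society, Series B*.
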